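\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Unknown Adversarial Side Information in a Guessing Framework Inspired by Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much privacy a data curator loses by not knowing the side information of the adversary. The setting is the guessing framework of Liu, Ding, Sadeghi, and Rakotoarivelo, in which independent sources are disclosed to users under perfect decoding and guessing gain constraints, and privacy is measured by maximal leakage. We assume that the set of sources held by the adversary is only known to lie in a family $\Fc$. The \emph{regret} is the excess leakage over a curator who knows this set. For block mechanisms, we show that the regret per symbol is at most the squared radius of the smallest ball, in a weighted Euclidean norm, that contains the indicator vectors of $\Fc$. For uniform sources and every $\Fc$, this is the exact worst case over systems that may contain further sources never held by the adversary. We then consider $n$ uniform sources on a common alphabet, with decoding constraints only and no restriction on the adversary's set. If every source is wanted by some user, the worst-case competitive ratio of block mechanisms lies between $\sqrt{n/2}-1/4$ and $\sqrt n$. We also determine when one single-shot mechanism is optimal against all adversaries. For unicast demands, this happens exactly when the induced cycles of the side information digraph are the cycles of a series-parallel graph, and otherwise the regret is at least half a source symbol.
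\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study the multi-terminal guessing framework of Liu, Ding, Sadeghi, and Rakotoarivelo \cite{ldsr} when the data curator is uncertain about the adversary. In that framework, a curator broadcasts a distorted version of $n$ sources to users who have side information, as in index coding \cite{baryossef}. An adversary holding the sources in a set $P$ overhears the broadcast. Privacy is measured by maximal leakage \cite{issa}, because the curator cannot know which function the adversary wants to guess. The curator is nevertheless assumed to know $P$. We ask what this knowledge is worth.

A small example shows that it matters. Take three uniform bits. One user knows $X_2$ and wants $(X_1,X_3)$, and another knows $(X_1,X_3)$ and wants $X_2$. The broadcast $(X_1\oplus X_2,X_3)$ leaks one bit to an adversary holding $X_3$ and two bits to an adversary holding $X_1$. For $(X_1,X_2\oplus X_3)$ the numbers are reversed. We will see that no mechanism is optimal against both adversaries.

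For known $P$, uniform sources, and decoding constraints only, the optimal leakage rate is the broadcast rate of the subproblem induced by the sources outside $P$ \cite{liu21}. A variant with non-sensitive sources, again for a known adversary, is treated in \cite{liu22}. Secure index coding allows several possible eavesdropper sets \cite{dau,ong}, but asks whether given secrecy requirements can be met. The effect of side information on the leakage of a fixed mechanism is studied in \cite{issa,liao}. Universally optimal mechanisms have been found with respect to the data consumer \cite{ghosh} and the leakage measure \cite{khouzani}. To our knowledge, optimality with respect to all side information sets of the adversary has not been studied in this framework.

We make three contributions. First, we determine the worst-case additive price of uncertainty. If $P$ is known to lie in a family $\Fc$, then the excess leakage per symbol of the best block mechanism is at most the squared circumradius of $\Fc$, for any independent sources and any utility constraints (cf.\ Theorem~\ref{thm:upper}). For uniform sources this bound is tight for every $\Fc$, provided that the system may contain further sources that the adversary never holds (cf.\ Theorem~\ref{thm:chain}). In contrast, for uniform sources the price is zero if all constraints are guessing gain constraints with thresholds below their maximum (cf.\ Theorem~\ref{thm:soft}). The other two contributions concern uniform sources on a common alphabet with decoding constraints only. Second, we show that the worst-case multiplicative price for block mechanisms is $\Theta(\sqrt n)$ when every source is wanted (cf.\ Theorems~\ref{thm:ratio:lower} and~\ref{thm:ratio:upper}). Third, we characterize the systems in which one single-shot mechanism is optimal for every $P$ (cf.\ Theorem~\ref{thm:universal}). For unicast demands these systems are described by series-parallel graphs, and it is optimal to broadcast the net flow at each node (cf.\ Theorem~\ref{thm:unicast}). All our converse results allow randomized and nonlinear mechanisms.

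{\it Notation:} We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. A set $S\subseteq[n]$ has complement $S^c$ and indicator vector $\one_S$, and $X_S=(X_j:j\in S)$. Logarithms are binary. We use standard matroid terminology \cite{oxley}.

\section{System Model and Problem Formulation}\label{sec:model}

The sources $X_1,\ldots,X_n$ are independent, and each has full support on a finite alphabet. A \emph{mechanism} of block length $t$ is a channel $\phi(y|x_{[n]}^t)$ from $t$ i.i.d.\ copies of the sources to a finite output $Y$. The single-shot case $t=1$ is the model of \cite{ldsr}, and blocks are used as in \cite{liu21}.

{\bf Privacy Metric:} Let $P\subseteq[n]$ and $Q\doteq P^c$. The maximal leakage to an adversary holding $X_P^t$ is \cite{ldsr}
\begin{align}
\Lc_\phi(P)&\doteq\log\E\big[\kappa_P(X_P^t)\big],\label{eq:leak}\\
\kappa_P(x_P^t)&\doteq\sum_y\max_{x_Q^t}\phi(y|x_P^t,x_Q^t).\nonumber
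\end{align}
For a deterministic mechanism, $\kappa_P(x_P^t)$ is the number of outputs compatible with $x_P^t$.

{\bf Utility Constraints:} For each user $i\in[m]$, the set $[n]$ is partitioned into the known sources $A_i$, the wanted sources $W_i$, and the remaining sources $G_i$. The user also has a threshold $0\le d_i\le H_\infty(X_{G_i})$, where $H_\infty$ is the min-entropy. A mechanism is \emph{feasible} if for every $i$,
\begin{align}
&H(X_{W_i}^t|Y,X_{A_i}^t)=0,\label{eq:hard}\\
&D_i\doteq\E\left[\log\frac{\max_x\Pr(X_{G_i}^t=x|Y,X_{A_i}^t)}{\max_x\Pr(X_{G_i}^t=x)}\right]\ge td_i.\label{eq:soft}
\end{align}
Feasibility does not depend on $P$, and the identity mechanism is feasible. If mechanisms are \emph{concatenated}, that is, applied independently to consecutive blocks, then both $\Lc_\phi(P)$ and $D_i$ add. Hence concatenation preserves feasibility.

An \emph{index coding system} is one with uniform sources and all $d_i=0$, so that \eqref{eq:soft} holds automatically. It is \emph{$q$-ary} if every alphabet is $\mathbb Z_q$ with $q\ge2$, and \emph{unicast} if $m=n$ and $W_i=\{i\}$. In proofs about $q$-ary systems, we measure information in units of $\log q$.

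{\bf Regret:} Let $\Lc_t^*(P)$ be the infimum of $\Lc_\phi(P)$ over feasible mechanisms of block length $t$, and let
\[
\ell(P)\doteq\inf_{t\ge1}\Lc_t^*(P)/t.
\]
These are the benchmarks set by a curator who knows $P$.

\begin{definition}\label{def:regret}
For a nonempty family $\Fc$ of subsets of $[n]$, the \emph{regret} and the \emph{single-shot regret} are
\begin{align*}
R(\Fc)&\doteq\inf_{t,\phi}\ \max_{P\in\Fc}\big(\Lc_\phi(P)/t-\ell(P)\big),\\
R_1(\Fc)&\doteq\inf_{\phi:\,t=1}\ \max_{P\in\Fc}\big(\Lc_\phi(P)-\Lc_1^*(P)\big),
\end{align*}
where $\phi$ is feasible. We write $R$ and $R_1$ when $\Fc$ consists of all subsets. A feasible mechanism with $t=1$ is \emph{universally optimal} if $\Lc_\phi(P)=\Lc_1^*(P)$ for every $P\subseteq[n]$.
\end{definition}

For a $q$-ary index coding system in which every source is wanted by some user, we also define the \emph{competitive ratio}
\[
\rho\doteq\inf_{t,\phi}\ \max_{P\ne[n]}\frac{\Lc_\phi(P)}{t\,\ell(P)}.
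\]
Here $\ell(P)\ge\log q$ by Lemma~\ref{lem:poly} below.

To measure the size of $\Fc$, give source $j$ the weight
\[
w_j\doteq-\log\min_x\Pr(X_j=x),
\]
and let $w(S)\doteq\sum_{j\in S}w_j$. For a uniform source, $w_j=H(X_j)$. The \emph{squared circumradius} of $\Fc$ is
\begin{align}
\sigma^2(\Fc)&\doteq\min_{z\in[0,1]^n}\max_{P\in\Fc}\sum_jw_j\big(\one_P(j)-z_j\big)^2\label{eq:radius}\\
&=\max_\mu\sum_jw_jp_j(1-p_j).\label{eq:variance}
\end{align}
In \eqref{eq:variance}, $\mu$ is a distribution on $\Fc$ and $p_j=\mu\{P:j\in P\}$. The equality is the usual duality for smallest enclosing balls. Indeed, the $\mu$-average of the sum in \eqref{eq:radius} is linear in $\mu$, convex in $z$, and minimized at $z=p$, so the minimax theorem gives \eqref{eq:variance}.

\section{Lower Bounds on the Regret}\label{sec:lower}

Our converse results use the polymatroidal function of \cite{ldsr}. For a feasible mechanism of block length $t$, let
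\[
g(S)\doteq\tfrac1tI(X_S^t;Y|X_{S^c}^t),\qquad S\subseteq[n].
\]
The following facts come from \cite[Lemma 2]{ldsr} and the proof of \cite[Lemma 3]{ldsr}, applied to the sources $X_j^t$.

\begin{lemma}[\cite{ldsr}]\label{lem:poly}
The function $g$ is nondecreasing and submodular, and $g(\emptyset)=0$. For every $P$,
\begin{align}
\Lc_\phi(P)/t\ge g(P^c).\label{eq:mi}
\end{align}
For every user $i$, $W\subseteq W_i$, and $G\subseteq A_i^c\setminus W$,
\begin{align}
g(G\cup W)=g(G)+H(X_W).\label{eq:decode}
\end{align}
\end{lemma}

A curator who knows $P$ can choose a different $g$ for each adversary. An uninformed curator has to use one submodular function against all of them.

\subsection{Lower Bounds Based on Acyclic Sets}

\begin{definition}\label{def:circuit}
A nonempty $C\subseteq[n]$ is a \emph{stopping set} if every user with $W_i\cap C\ne\emptyset$ has $A_i\cap C\ne\emptyset$. A \emph{circuit} is a minimal stopping set. A set is \emph{acyclic} if it contains no circuit.
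\end{definition}

Two realizations that differ exactly on $C$ are nonadjacent in the confusion graph \cite{alon} if and only if $C$ is a stopping set. In a unicast system, let $\Gc$ be the \emph{side information digraph}, with an arc $i\to j$ when $j\in A_i$. The circuits are then the vertex sets of the induced directed cycles of $\Gc$, including those of length two. The next lemma restates the acyclic set bound and the cycle code of index coding \cite{baryossef}.

\begin{lemma}\label{lem:acyclic}
In a $q$-ary index coding system, $g(S)=|S|\log q$ for every acyclic $S$ and every feasible mechanism. For every circuit $C$,
\[
\ell(C^c)\le\Lc_1^*(C^c)\le(|C|-1)\log q.
\]
\end{lemma}
\begin{IEEEproof}
If $S$ is acyclic and nonempty, then some user wants a source $j\in S$ and knows no source in $S$. By \eqref{eq:decode}, $g(S)=g(S\setminus\{j\})+1$, and the first claim follows by induction. For the second, fix $k\in C$ and broadcast $X_{C^c}$ together with $X_j-X_k$ for $j\in C\setminus\{k\}$. A user who wants a source in $C$ knows another one, and so recovers $X_C$.
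\end{IEEEproof}

\begin{theorem}\label{thm:gap}
If the circuits of a $q$-ary index coding system are not the circuits of a matroid, then $R\ge\frac12\log q$ and $R_1\ge\frac12\log q$.
\end{theorem}
\begin{IEEEproof}
The circuits are nonempty and pairwise incomparable, so the circuit elimination axiom must fail. Thus there are distinct circuits $C,C'$ and some $j\in C\cap C'$ such that $(C\cup C')\setminus\{j\}$ is acyclic. The set $C\cap C'$ is also acyclic. By Lemmas~\ref{lem:poly} and~\ref{lem:acyclic},
\begin{align*}
\tfrac1t\big(\Lc_\phi(C^c)+\Lc_\phi(C'^c)\big)&\ge g(C\cup C')+g(C\cap C')\\
&\ge|C|+|C'|-1.
\end{align*}
The two benchmarks sum to at most $|C|+|C'|-2$, so one of them is exceeded by at least $1/2$.
\end{IEEEproof}

The example in Section~\ref{sec:intro} has circuits $\{1,2\}$ and $\{2,3\}$ only, so its regret is at least half a bit. The next construction extends it. Examples of this kind are used to separate submodular functions from maxima of additive functions \cite{sketch}.

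\begin{theorem}\label{thm:ratio:lower}
For all $n$ and $q$, some $q$-ary unicast index coding system with $n$ sources has $\rho\ge\sqrt{n/2}-1/4$.
\end{theorem}
\begin{IEEEproof}
Let $k$ be the largest integer with $k(k+1)/2\le n$. Then $k+3/2>\sqrt{2n}$, so it suffices to prove $\rho\ge(k+1)/2$. Partition $[n]$ into groups $V_1,\ldots,V_k$ with $|V_a|\ge a$, and set $A_i=V_a^c$ for $i\in V_a$. Each group is acyclic.

Fix a feasible mechanism. We construct sets $Q_a$ that contain one source from each of $V_1,\ldots,V_a$ and satisfy $g(Q_a)\ge(a+1)/2$. Any singleton in $V_1$ serves as $Q_1$. For $a\ge2$, take $V\subseteq V_a$ with $|V|=a$. Submodularity and monotonicity give
\[
\sum_{j\in V}\big(g(Q_{a-1}\cup\{j\})-g(Q_{a-1})\big)\ge a-g(Q_{a-1}).
\]
Adding the best $j$ therefore yields
\[
g(Q_a)\ge1+(1-1/a)\,g(Q_{a-1})\ge(a+1)/2.
\]
Let $P=Q_k^c$. By \eqref{eq:mi}, $\Lc_\phi(P)/t\ge(k+1)/2$. On the other hand, broadcasting $X_P$ and $\sum_{j\in Q_k}X_j$ is feasible, so $\ell(P)\le1$.
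\end{IEEEproof}

\subsection{Lower Bound Based on an Alignment Chain}

We now show that $\sigma^2(\Fc)$ can be forced for every family $\Fc$. We borrow the alignment chains of index coding \cite{bkl,mcj}, in which a fixed amount of interference has to be shared among the users along a chain. An informed curator shifts this interference to the users whose demands the adversary already holds. An uninformed curator cannot tell which users these are.

\begin{theorem}\label{thm:chain}
Let $X_1,\ldots,X_s$ be independent and uniform on arbitrary finite alphabets, let $\Fc$ be a nonempty family of subsets of $[s]$, and let $\epsilon>0$. There is an index coding system, consisting of these and some further sources, with $R(\Fc)\ge\sigma^2(\Fc)-\epsilon$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:variance} and rational approximation, there is a list $P_1,\ldots,P_N\in\Fc$, with repetitions allowed, such that $p=\frac1N\sum_a\one_{P_a}$ satisfies
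\[
\sum_jw_jp_j(1-p_j)\ge\sigma^2(\Fc)-\epsilon.
\]
Let $S_a\doteq[s]\setminus P_a$ and fix a positive integer $h\ge Nw([s])$. Add sources with indices $e_*,e_0,\ldots,e_N$, each consisting of $h$ uniform bits. They belong to no member of $\Fc$, so $\sigma^2(\Fc)$ is unchanged. Let $E_a\doteq\{e_{a-1},e_a\}$. The users are as follows.
\begin{itemize}
\item For $a\in[N]$, \emph{main user} $a$ wants $S_a\cup\{e_*\}$ and knows every source outside $S_a\cup\{e_*\}\cup E_a$.
\item For $a\in[N-1]$, an \emph{auxiliary user} wants $e_a$ and knows every other source.
\item A last auxiliary user wants $e_0$ and $e_N$ and knows every other source.
\end{itemize}

We first bound the average leakage of any feasible mechanism. The auxiliary users force $g(\{e_a\})=h$ and $g(\{e_0,e_N\})=2h$ by \eqref{eq:decode}. For $a\in[N-1]$, submodularity gives
\[
g(\{e_0,\ldots,e_a\})+g(E_{a+1})\ge g(\{e_0,\ldots,e_{a+1}\})+h.
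\]
Summing over $a$, we obtain $\sum_{a=1}^Ng(E_a)\ge(N+1)h$. By \eqref{eq:mi}, monotonicity, and \eqref{eq:decode} for main user $a$,
\[
\Lc_\phi(P_a)/t\ge w(S_a)+h+g(E_a).
\]
Therefore,
\begin{align}
\frac1N\sum_a\frac{\Lc_\phi(P_a)}t\ge2h+\frac1N\Big(h+\sum_aw(S_a)\Big).\label{eq:chain:conv}
\end{align}

Next we show that every $P\subseteq[s]$ satisfies
\begin{align}
\ell(P)\le2h+\theta,\quad\theta\doteq\frac1N\Big(h+\sum_aw(S_a\setminus P)\Big).\label{eq:chain:ach}
\end{align}
The numbers $\delta_a\doteq\theta-w(S_a\setminus P)$ sum to $h$, and they are nonnegative by the choice of $h$. Let $c_a\doteq\lfloor t(\delta_1+\cdots+\delta_a)\rfloor$, so that $0=c_0\le\cdots\le c_N=th$. For $a\in[0:N]$, write $X_{e_a}^t$ in positions $[c_a+1:c_a+th]$ of an otherwise zero string of $2th$ bits. Let $U$ be the bitwise sum modulo two of these $N+1$ strings, and let
\[
T\doteq(X_{[s]}^t,X_{e_*}^t,U).
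\]
Every user can decode from $T$ and its side information. For the last auxiliary user, this holds because $e_0$ and $e_N$ occupy disjoint positions.

Suppose that $X_P^t$ is broadcast. Main user $a$ can compute all bits of $U$ outside $[c_{a-1}+1:c_a+th]$, an interval of length at most $t(h+\delta_a)+1$. The only other parts of $T$ that it lacks are $X_{S_a\setminus P}^t$ and $X_{e_*}^t$. It therefore knows the class of $T$ in a fixed partition of the alphabet of $T$ whose classes have size at most
\[
B\doteq2^{t(2h+\theta)+1}.
\]
All auxiliary users know $(X_{[s]}^t,X_{e_*}^t)$. This defines one more partition, with classes of size $2^{2th}\le B$.

Join two values of $T$ if they share a class in one of these $N+1$ partitions. The resulting graph has maximum degree at most $(N+1)(B-1)$, so it has a proper coloring with at most $(N+1)B$ colors. Broadcast $X_P^t$ and the color of $T$. Every user recovers $T$, and the leakage for $P$ is at most $\log((N+1)B)$. Letting $t\to\infty$ proves \eqref{eq:chain:ach}.

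Finally, average \eqref{eq:chain:ach} over $P=P_1,\ldots,P_N$ and subtract the result from \eqref{eq:chain:conv}. This gives
\[
R(\Fc)\ge\frac1{N^2}\sum_{a,b}w(S_a\cap P_b)=\sum_jw_jp_j(1-p_j),
\]
as required.
\end{IEEEproof}

\section{Privacy Mechanism Design}\label{sec:design}

\subsection{A Mechanism with Small Regret}

We match Theorem~\ref{thm:chain} by time sharing among mechanisms designed for particular adversaries. The following lemma bounds the cost of designing for the wrong one.

\begin{lemma}\label{lem:lip}
For every mechanism and all $P,P'\subseteq[n]$,
\[
\Lc_\phi(P)\le\Lc_\phi(P')+t\,w(P'\setminus P).
\]
\end{lemma}
\begin{IEEEproof}
Consider $\E[\kappa_P(X_P^t)]$ term by term in $y$. Passing from $P$ to $P\cap P'$ replaces the expectation over $X_{P\setminus P'}^t$ by a maximum, which cannot decrease the value. Passing from $P\cap P'$ to $P'$ replaces the maximum over $x_{P'\setminus P}^t$ by an expectation. This retains at least a fraction $2^{-tw(P'\setminus P)}$ of the value, since every realization has at least that probability.
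\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For every system and every nonempty family $\Fc$,
\[
R(\Fc)\le\sigma^2(\Fc)\quad\text{and}\quad R_1(\Fc)\le2\sigma^2(\Fc).
\]
\end{theorem}
\begin{IEEEproof}
Write $\sigma^2=\sigma^2(\Fc)$ and fix $N$. For a list $P_1,\ldots,P_N\in\Fc$, let $\bar\ell\doteq\frac1N\sum_a\ell(P_a)$ and $p\doteq\frac1N\sum_a\one_{P_a}$. Choose a list that minimizes
\[
J\doteq\bar\ell+\frac12\sum_jw_jp_j^2.
\]
Let $P\in\Fc$ and $\Delta\doteq\one_P-\one_{P_a}$. Replacing $P_a$ by $P$ cannot decrease $J$, so
\[
0\le\ell(P)-\ell(P_a)+\sum_jw_jp_j\Delta_j+\frac1{2N}\sum_jw_j\Delta_j^2.
\]
The last sum is at most $4\sigma^2$, since $\one_P$ and $\one_{P_a}$ lie in a ball of radius $\sigma$. Averaging over $a$ and rearranging gives
\begin{align}
\bar\ell+\sum_{j\notin P}w_jp_j\le\ell(P)+\sum_jw_jp_j(1-p_j)+\frac{2\sigma^2}N.\label{eq:key}
\end{align}

For $\epsilon>0$, choose feasible mechanisms $\phi_a$ with $\Lc_{\phi_a}(P_a)\le t(\ell(P_a)+\epsilon)$. By repetition, we may assume that they have a common block length $t$. Their concatenation $\phi$ is feasible. By Lemma~\ref{lem:lip},
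\[
\frac{\Lc_\phi(P)}{Nt}\le\bar\ell+\epsilon+\frac1N\sum_aw(P_a\setminus P)=\bar\ell+\epsilon+\sum_{j\notin P}w_jp_j.
\]
By \eqref{eq:key} and \eqref{eq:variance}, this is at most $\ell(P)+(1+2/N)\sigma^2+\epsilon$. Letting $N\to\infty$ and $\epsilon\to0$ proves the first bound.

For the second, repeat the argument with $N=t=1$ and with $\Lc_1^*$ in place of $\ell$. Then $p_j\in\{0,1\}$, so the middle term on the right of \eqref{eq:key} vanishes.
\end{IEEEproof}

Theorems~\ref{thm:chain} and~\ref{thm:upper} together give our first main result.

\begin{corollary}\label{cor:exact}
Fix independent uniform sources $X_1,\ldots,X_s$ and a nonempty family $\Fc$ of subsets of $[s]$. The supremum of $R(\Fc)$ over all systems containing these sources equals $\sigma^2(\Fc)$. It is unchanged if only index coding systems are allowed.
\end{corollary}

\subsection{A Mechanism with Small Competitive Ratio}

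With decoding constraints only, codes for different groups of sources can be run side by side. Choosing the groups resembles universal set cover \cite{jia}, where square-root ratios also appear. We choose them fractionally, using another quadratic potential.

\begin{theorem}\label{thm:ratio:upper}
Every $q$-ary index coding system with $n$ sources, each wanted by some user, has $\rho\le\sqrt n$.
\end{theorem}
\begin{IEEEproof}
Let $\beta(S)\doteq\ell(S^c)$ and $\lambda\doteq\sqrt n/2$. For a distribution $\nu$ on the subsets of $[n]$, define
\[
\bar\beta\doteq\sum_S\nu_S\beta(S),\quad p_j\doteq\sum_{S\ni j}\nu_S,\quad u_j\doteq\max\{0,1-\lambda p_j\}.
\]
Choose $\nu$ to minimize the continuously differentiable function $\lambda\bar\beta+\frac1{2\lambda}\sum_ju_j^2$. Its derivative toward the point mass at a set $Q$ is
\[
\lambda\big(\beta(Q)-\bar\beta\big)-\sum_ju_j\big(\one_Q(j)-p_j\big)\ge0.
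\]
We have $p_ju_j\le1/(4\lambda)$, and $\beta(Q)\ge1$ for $Q\ne\emptyset$. Hence every nonempty $Q$ satisfies
\begin{align}
\lambda\bar\beta+\sum_{j\in Q}u_j\le\lambda\beta(Q)+\frac n{4\lambda}\le\sqrt n\,\beta(Q).\label{eq:ratio}
\end{align}

It remains to achieve the left side of \eqref{eq:ratio} for all $Q$ at once. For each $S$, take a feasible mechanism of a common block length $t$ whose leakage for $S^c$ is at most $t(\beta(S)+\epsilon)$. Freeze its inputs outside $S$ at a value minimizing $\kappa_{S^c}$. We obtain a channel $\phi_S$ that takes one block from each source in $S$ and satisfies
\[
\sum_y\max_x\phi_S(y|x)\le q^{t(\beta(S)+\epsilon)}.
\]
By \eqref{eq:hard} and full support, for every input value, user $i$ recovers the inputs in $W_i\cap S$ from the output and the inputs in $A_i\cap S$.

Now take $N$ blocks of each source and $\lceil\lambda N\nu_S\rceil$ independent copies of each $\phi_S$. These copies have at least $\lambda Np_j$ input slots for source $j$. Fill as many as possible with distinct blocks of that source, and fill any others with a constant. At most $Nu_j$ blocks of source $j$ are left over. Broadcast all leftover blocks together with the outputs of all copies. This mechanism is feasible. The maximum of a product is at most the product of the maxima, so its leakage per symbol for $P=Q^c$ is at most
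\[
\sum_S(\lambda\nu_S+1/N)(\beta(S)+\epsilon)+\sum_{j\in Q}u_j.
\]
Letting $N\to\infty$ and $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\subsection{A Mechanism for Guessing Gain Constraints}

All lower bounds in Section~\ref{sec:lower} rely on perfect decoding. For uniform sources this is unavoidable, as a variant of randomized response \cite{warner} shows.

\begin{theorem}\label{thm:soft}
Suppose that the sources are uniform and that every user has $W_i=\emptyset$ and $d_i<H_\infty(X_{G_i})$. For all large $t$, some feasible mechanism satisfies $\Lc_\phi(P)\le t\,\ell(P)+\log(2m+1)$ for every $P$. In particular, $R=0$.
\end{theorem}
\begin{IEEEproof}
Here $G_i=A_i^c$, and the ratio in \eqref{eq:soft} has mean $2^{\Lc_\phi(A_i)}$. By Jensen's inequality and Lemma~\ref{lem:lip}, every feasible mechanism has
\[
td_i\le\Lc_\phi(A_i)\le\Lc_\phi(P)+t\,w(G_i\cap P).
\]
Thus $\ell(P)\ge d_i-w(G_i\cap P)$ for all $i$. Also, $\ell(P)\ge0$.

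Identify each alphabet with a cyclic group. Let $\pi_i\doteq2^{1-t(w(G_i)-d_i)}$ for $i\in[m]$, and let $\pi_0\doteq1-\sum_i\pi_i$. Since $d_i<w(G_i)$, the quantity $1-\pi_0$ decays exponentially in $t$. Broadcast $Y=X_{[n]}^t+Z$, where $Z$ is independent noise. With probability $\pi_0$ it is uniform, and with probability $\pi_i$ it is zero on $G_i$ and uniform on $A_i$.

Since $Y$ is independent of $Z$, the posterior probability that $X_{G_i}^t=Y_{G_i}$, given $(Y,X_{A_i}^t)$, is $\Pr(Z_{G_i}=0|Z_{A_i})$. For each $z$, we have $\Pr(Z_{G_i}=0,Z_{A_i}=z)\ge\pi_i2^{-tw(A_i)}$. Moreover, $H(Z_{A_i})\ge\pi_0t\,w(A_i)$ by concavity. Therefore,
\begin{align*}
D_i&\ge t\,w(G_i)+\log\pi_i-t\,w(A_i)+H(Z_{A_i})\\
&\ge td_i+1-(1-\pi_0)\,t\,w(A_i),
\end{align*}
and the mechanism is feasible for large $t$. Since $\kappa_P$ is convex in $\phi$,
\[
2^{\Lc_\phi(P)}\le\pi_0+\sum_i\pi_i2^{tw(G_i\setminus P)}\le1+2\sum_i2^{t(d_i-w(G_i\cap P))}.
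\]
The right side is at most $(2m+1)2^{t\ell(P)}$.
\end{IEEEproof}

\begin{remark}
The strict inequality on $d_i$ is needed. At $d_i=H_\infty(X_{G_i})$, constraint \eqref{eq:soft} amounts to perfect decoding \cite[Remark 3]{ldsr}, so it can express the example in Section~\ref{sec:intro}. The regret is thus discontinuous in the thresholds.
\end{remark}

\section{Universally Optimal Mechanisms}\label{sec:universal}

By Theorem~\ref{thm:gap}, a $q$-ary index coding system can have a universally optimal mechanism only if its circuits define a matroid $\Mc$. Let $r$ be the rank function of $\Mc$, so that $r(S)$ is the largest size of an acyclic subset of $S$. The dual matroid $\Mc^*$ has rank function
\[
r^*(S)=|S|+r(S^c)-r([n]).
\]
A code $\Cc\subseteq\mathbb Z_q^n$ is \emph{almost affine with matroid} $\Mc^*$ \cite{simonis} if its projection $\Cc_S$ onto each $S\subseteq[n]$ has size $q^{r^*(S)}$. The following result parallels the known links from matroids to ideal secret sharing \cite{brickell} and to index and network coding \cite{rouayheb,gadouleau}.

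\begin{theorem}\label{thm:universal}
A $q$-ary index coding system has a universally optimal mechanism if and only if its circuits define a matroid $\Mc$ and there is a $q$-ary almost affine code with matroid $\Mc^*$. In that case, $\Lc_1^*(P)=\ell(P)=r(P^c)\log q$ for all $P$.
\end{theorem}
\begin{IEEEproof}
Whenever $\Mc$ exists, Lemmas~\ref{lem:poly} and~\ref{lem:acyclic} give
\begin{align}
\Lc_1^*(P)\ge\ell(P)\ge r(Q).\label{eq:rank}
\end{align}

Given a code $\Cc$ as in the statement, broadcast $Y=X_{[n]}+Z$, with $Z$ uniform on $\Cc$ and independent of the sources. Let $j\in W_i$. By Definition~\ref{def:circuit}, no circuit inside $A_i^c$ contains $j$. Hence $r(A_i^c\setminus\{j\})=r(A_i^c)-1$, which means that $r^*(A_i\cup\{j\})=r^*(A_i)$. So $Z_j$ is a function of $Z_{A_i}$, and user $i$ decodes $X_j$. For every $x_P$,
\[
\kappa_P(x_P)=q^{|Q|}|\Cc_P|/|\Cc|=q^{|Q|+r^*(P)-r^*([n])}=q^{r(Q)}.
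\]
The mechanism thus attains \eqref{eq:rank} for all $P$.

Conversely, take a universally optimal mechanism. The matroid $\Mc$ exists by Theorem~\ref{thm:gap}. For a circuit $C$ and $j\in C$, \eqref{eq:mi} and Lemma~\ref{lem:acyclic} give
\[
g(C)\le|C|-1=g(C\setminus\{j\}).
\]
Let $B$ be a maximal acyclic subset of a set $S$. Each $j\in S\setminus B$ lies in a circuit inside $B\cup\{j\}$. Submodularity then gives $g(B\cup\{j\})=g(B)$, and hence $g(S)=g(B)=r(S)$. It follows that
\begin{align*}
H(X_S|Y)&=H(X_{[n]}|Y)-H(X_{S^c}|Y,X_S)\\
&=\big(n-r([n])\big)-\big(|S^c|-r(S^c)\big)=r^*(S).
\end{align*}
Fix an output $y$ of positive probability, and let $\Cc$ be the support of $X_{[n]}$ given $Y=y$. Let $I$ be a basis of $S$ in $\Mc^*$. Since $H(X_I|Y)=|I|$ and $H(X_S|X_I,Y)=0$, we have $|\Cc_S|=|\Cc_I|=q^{r^*(S)}$.
\end{IEEEproof}

\begin{remark}
Every matroid arises in Theorem~\ref{thm:universal}. For each basis $B$, create a user who wants $B$ and knows $B^c$. The stopping sets are then exactly the dependent sets. For the uniform matroid $U_{2,4}$, the required code is a pair of orthogonal Latin squares, so a universally optimal mechanism exists if and only if $q\notin\{2,6\}$ \cite{bose}. In general, the matroids of almost affine codes are the entropic matroids \cite{matus}, and no algorithm recognizes these \cite[Theorem 1.2]{kuhne}. It is therefore undecidable whether given sets $(A_i,W_i)$ admit a universally optimal mechanism for some $q$.
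\end{remark}

These difficulties disappear for unicast demands, the type used in the experiments of \cite{ldsr}. We call an undirected multigraph \emph{series-parallel} if it has no $K_4$ minor. Gadouleau determined which uniform matroids come from digraphs \cite[Proposition 3]{gadouleau}. The next lemma treats all matroids.

\begin{lemma}\label{lem:sp}
If the vertex sets of a digraph that contain no directed cycle are the independent sets of a matroid, then this matroid is the cycle matroid of a series-parallel graph.
\end{lemma}

We prove this lemma in the Appendix.

\begin{theorem}\label{thm:unicast}
For a $q$-ary unicast index coding system with side information digraph $\Gc$, the following are equivalent.
\begin{enumerate}
\item There is a universally optimal mechanism.
\item $R<\frac12\log q$.
\item There is a series-parallel graph $\Hc$ with edge set $[n]$ whose cycles are exactly the vertex sets of the induced directed cycles of $\Gc$.
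\end{enumerate}
In that case $R=0$, and the following deterministic mechanism is universally optimal. Orient $\Hc$ arbitrarily, regard $X_j$ as a flow on edge $j$, and broadcast the net outflow of every node modulo $q$.
\end{theorem}
\begin{IEEEproof}
Each of 1) and 2) implies 3), by Theorem~\ref{thm:gap} and Lemma~\ref{lem:sp}. Now assume 3), and consider the flow mechanism.

No circuit inside $A_j^c$ contains $j$, so edge $j$ is a bridge of the subgraph of $\Hc$ with edge set $A_j^c$. Summing the net outflows over one side of this bridge gives $\pm X_j$ plus a signed sum of sources in $A_j$. Hence user $j$ can decode.

Fix $x_P$, and consider the spanning subgraph of $\Hc$ with edge set $Q$. The sum of the net outflows over each of its components is determined by $x_P$. The number of nodes minus the number of components is $r(Q)$, so at most $q^{r(Q)}$ outputs are compatible with $x_P$. The mechanism therefore attains \eqref{eq:rank} for every $P$. This gives 1) and $R=0$, and hence also 2).
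\end{IEEEproof}

\begin{remark}
Every loopless series-parallel graph occurs in 3). Each of its blocks is a single edge or is obtained from a cycle of length two by subdividing and doubling edges \cite{oxley}. In the digraph, subdividing corresponds to splitting a vertex $v$ into an arc $v'\to v''$, where $v'$ takes the incoming arcs and $v''$ the outgoing ones. Doubling corresponds to adding a copy of $v$ with the same in- and out-neighbors, joined to $v$ in both directions. Different blocks use disjoint digraphs.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Computing the benchmark $\ell(P)$ includes the open problem of computing the broadcast rate of index coding \cite{liu21}. Even so, the worst-case price of not knowing $P$ is explicit for uniform sources. Table~\ref{tab:values} lists some values obtained from \eqref{eq:variance}. If every source is uncertain, two complementary candidate sets already cost as much, in the worst case, as all $2^s$ subsets.

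\begin{table}[ht]
\centering
\caption{Worst-case regret in Corollary~\ref{cor:exact} when each of the $s$ sources is uniform on $q$ symbols.}
\label{tab:values}
\begin{tabular}{|l|c|}
\hline
Family $\Fc$ of subsets of $[s]$ & $\sigma^2(\Fc)/\log q$\\
\hline
Two sets $P$ and $P'$ & $|P\triangle P'|/4$\\
All sets of size at most $k\le s/2$ & $k(1-k/s)$\\
All subsets & $s/4$\\
\hline
\end{tabular}
\end{table}

Several constants remain open. Theorem~\ref{thm:chain} uses sources that the adversary never holds. When all subsets of $[n]$ are possible, Theorems~\ref{thm:gap} and~\ref{thm:upper} only place the supremum of $R/w([n])$ between $1/6$ and $1/4$. Our bounds on the competitive ratio differ asymptotically by a factor of $\sqrt2$. We also do not know whether the factor of two in the single-shot bound is needed, or whether the weights $w_j$ can be reduced for nonuniform sources.

\appendices
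\section{Proof of Lemma~\ref{lem:sp}}

Call a matroid \emph{realizable} if its independent sets are the vertex sets with no directed cycle in some digraph, where loops are allowed and count as cycles. A circuit of such a matroid induces a directed cycle with no further arcs, because any further arc would create a shorter cycle.

A matroid with no minor isomorphic to $U_{2,4}$ or to the cycle matroid $\Mc(K_4)$ is the cycle matroid of a series-parallel graph \cite{brylawski}; see also \cite{oxley}. It therefore suffices to show that minors of realizable matroids are realizable, and that $U_{2,4}$ and $\Mc(K_4)$ are not.

{\it Minors:} Deleting an element corresponds to deleting its vertex, and so does contracting a loop. To contract a non-loop $v$, delete $v$ and add an arc $a\to b$ whenever $a\to v\to b$, allowing $a=b$. A cycle through $v$ shortens to a cycle of the new digraph. Conversely, a cycle of the new digraph expands to a closed walk of the old one that uses no additional vertex except $v$. Thus $S$ contains no cycle in the new digraph if and only if $S\cup\{v\}$ contains none in the old one. The new digraph realizes the contraction.

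{\it The matroid $U_{2,4}$:} This case is essentially contained in \cite{gadouleau}. Every triple would induce a directed triangle, so the digraph would have four vertices and six arcs. Some vertex would then have two out-neighbors, and these three vertices would not induce a directed triangle.

{\it The matroid $\Mc(K_4)$:} Suppose that a digraph realizes it. Its vertices are the six edges $ab=ba$ of $K_4$. There are no loops and no cycles of length two. Two adjacent edges of $K_4$ lie in a triangle, which is a circuit, so exactly one arc joins them.

A four-cycle of $K_4$ is also a circuit, so it induces a directed cycle with exactly four arcs. These must be the four arcs between its adjacent edges. Now let $\{a,b,c,d\}=[4]$ and suppose that $ab\to bc$. The triangle $abc$ gives $bc\to ca$, and the four-cycle $abcd$ gives $bc\to cd$. In short,
\begin{align}
ab\to bc\quad\text{implies}\quad bc\to cx\ \text{ for all }x\notin\{b,c\}.\label{eq:rule}
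\end{align}
After relabeling, we may assume that $12\to23$. Applying \eqref{eq:rule} six times gives
\[
12\to23\to34\to42\to21\to13\to32\to21.
\]
The last arc is the reverse of the first, so the two form a cycle of length two. This contradiction proves the lemma.

\end{document}
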